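\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{The Minimax Bias for Parametric Finite Markov Chains\\
under Arbitrary Time-Varying Misclassification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a stationary finite Markov chain from one trajectory whose states are
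misrecorded, independently given the chain, with probabilities that are at most $\eps$ and otherwise
depend arbitrarily on the state and on time. The model is any smooth, compact, identifiable and
full-rank parametric family of invertible, irreducible and aperiodic transition matrices. We prove
that, as $\eps\to0$, the minimax asymptotic bias is $\eps^{\Theta(\log\log(1/\eps))}$. It is thus
never zero, but it is smaller than every power of $\eps$. When all transition probabilities are
positive, we find the exponent up to an additive constant for two classes of models. It is
$2\log_2\log(1/\eps)$ if the characteristic polynomial determines the parameter to first order. It is
$\log_2\log(1/\eps)$ if some direction at an interior point of the model is tangent to a similarity
class, as in the unrestricted model. For positive transition probabilities we also show that the
minimax risk from $T$ observations is $O(T^{-1/2})$ if and only if $\eps=O(T^{-a})$ for some $a>0$.
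Examples and consequences for hypothesis testing are given.
\end{abstract}

\section{Introduction}

The states of a Markov chain, such as credit ratings or stages of a disease, are often recorded with
error. One may know that errors are rare without having any reason to believe that their mechanism
stays the same over time. This paper determines how much bias such errors force on an estimator.

Let $X_1,X_2,\ldots$ be a stationary Markov chain on $S=\{1,\ldots,K\}$ with transition matrix
$P(\theta)$, where $\theta\in\Theta\subset\mathbb{R}^d$. We observe $Y_1,\ldots,Y_T$, which are
independent given the chain, with
\begin{equation}\label{model}
\Pr(Y_t=y\mid X)=\Gamma_t(X_t,y),\qquad
\Gamma_t\in\cG_\eps=\{\Gamma\text{ stochastic}:\ \Gamma(x,x)\ge1-\eps\text{ for all }x\}.
\end{equation}
Nothing else is assumed about the unknown sequence $\Gamma=(\Gamma_t)$. In the language of
information theory, the chain passes through an arbitrarily varying channel \cite{BBT}. The minimax
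risk and the minimax bias are
\[
R_T(\eps)=\inf_{\widehat\theta}\ \sup_{\theta\in\Theta}\ \sup_{\Gamma}\
\E_{\theta,\Gamma}\|\widehat\theta-\theta\|,
\qquad b(\eps)=\lim_{T\to\infty}R_T(\eps).
\]
The limit exists because $R_T$ is non-increasing in $T$. Both quantities are unchanged if $\Gamma$
may be any random sequence independent of $X$.

Our starting point is the work of Ghosh \cite{Ghosh} on the minimum density power divergence
estimator (MDPDE) \cite{BHHJ} for parametric finite Markov chains. He observed that contamination on
a finite state-space means misclassification, and that boundedness of the influence function then
says nothing about robustness. He proposed the maxbias curve as a better measure and left its study
open. His influence function is computed by mixing the transition matrix with the matrix of a map
$S\to S$. We let these maps act on the recorded state instead: $\cG_\eps$ is the convex hull of the
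matrices $(1-\eps)I+\eps D$, with $D$ the matrix of such a map. This is the usual distinction between
innovation outliers and observation outliers \cite{MY}. We ask for the best maxbias curve among all
estimators.

Earlier work suggests two answers. The first is that $b(\eps)$ has order $\eps$. This is so for
independent data \cite{Huber,HM,Molinari}, and robust risk bounds for Markov and hidden Markov data
likewise contain a fixed power of the contamination rate \cite{Lecestre,LD}. The second is that
$b(\eps)=0$. If $\Gamma_t$ does not depend on $t$, then (\ref{model}) is a hidden Markov model, which
is identifiable under rank conditions \cite{AMR,HKZ,GCR}; see \cite{HJ,LV} for recent identification
results that also rest on dependence. In (\ref{model}), however, every observation brings its own
nuisance parameter.

For invertible transition matrices, both answers are wrong. Throughout, put
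\[
\lambda=\lambda(\eps)=\log_2\log(1/\eps).
\]
Under the regularity conditions (A1)--(A3) below, we prove that $b(\eps)$ lies between
$\eps^{C\lambda}$ and $\eps^{\lambda-C}$ for small $\eps$. If moreover all transition probabilities
are positive, then
\[
b(\eps)=\eps^{\kappa\lambda+O(1)}
\]
for models of type $\kappa\in\{1,2\}$, as defined in Section~\ref{sec:ass}. The leading constant
depends neither on the number of states nor on the mixing rate. We also give upper and lower bounds
for finite $T$. For positive transition probabilities they identify exactly the sequences $\eps_T$
that permit $\sqrt T$-consistency. To our knowledge, neither the super-polynomial decay of $b(\eps)$
nor its positivity has appeared in the literature.

The iterated logarithm comes from a doubling principle. The past and the future of the chain each
provide a substitute for the present state, and a vote among the three removes one more order of
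$\eps$ each time the window is doubled. Conversely, a halving argument shows that about $\log_2n$
coordinated errors can imitate a change of the chain over a window of length $n$. Both constructions
involve coefficients exponential in the window length, so the relevant length is of order
$\log(1/\eps)$.

Several ingredients have precedents. Recursive majority voting is due to von Neumann \cite{vN}, and
we prune it by Smolyak's device \cite{Smolyak}. The resulting estimating functions are orthogonal to
high order in the sense of \cite{WL,MSZ,BJW}. Our spectral step uses the similarity identity behind
spectral methods for hidden Markov models \cite{HKZ}. Writing a small perturbation of the identity as
a mixture of products is familiar from the study of separable quantum states \cite{BCJLPS,BLMT}.

Section~\ref{sec:main} contains the estimator and the main results, Section~\ref{sec:ex} gives
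examples, and Section~\ref{sec:test} treats testing. The proofs are in the Appendix.

\section{Robust Estimation for a Misclassified Markov Chain}\label{sec:main}

\subsection{Assumptions and Two Types of Models}\label{sec:ass}

For a matrix or a row vector, $\|\cdot\|$ is the largest absolute row sum; on $\Theta$ it is the
Euclidean norm. We write $\one$ for the column of ones, $e_x$ for the $x$-th unit column,
$D_x=e_xe_x^\top$, and $\ind$ for an indicator. The set $\Theta$ is compact with non-empty interior.
We assume the following.
\begin{itemize}
\item[(A1)] For some integer $m\ge1$, all entries of $P(\theta)^m$ are positive for every
$\theta\in\Theta$.
\item[(A2)] The map $P(\cdot)$ is twice continuously differentiable on a neighborhood of $\Theta$. On
$\Theta$ it is one-to-one and its Jacobian has rank $d$.
\item[(A3)] $P(\theta)$ is invertible for every $\theta\in\Theta$.
\end{itemize}
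Apart from compactness, (A1) and (A2) are essentially the conditions of \cite{Ghosh}. They allow
structural zeros, and $m=1$ means that there are none. Assumption (A3) cannot simply be dropped. If
all rows of $P(\theta)$ are equal, the data are independent and $b(\eps)\ge c\eps$ for small $\eps$.
Here and below, $c$ and $C$ are positive constants that depend only on the model and may change from
line to line.

Let $\chi(M)$ be the vector of coefficients of the characteristic polynomial of $M$. The model is of
\begin{itemize}
\item \emph{type 1} if $\partial_vP(\theta)=WP(\theta)-P(\theta)W$ for some interior point $\theta$,
some unit vector $v\in\mathbb{R}^d$ and some matrix $W$;
\item \emph{type 2} if the Jacobian of $\theta\mapsto\chi(P(\theta))$ has rank $d$ throughout
$\Theta$.
\end{itemize}
The types exclude each other. At a matrix $P$ with simple eigenvalues, the kernel of the differential
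of $\chi$ consists exactly of the matrices $WP-PW$. So every sufficiently small compact neighborhood
of an interior point with simple eigenvalues is of one of the two types.

\subsection{The Voting Estimator}\label{sec:est}

The estimator has an integer tuning parameter $k$. In the first two steps we fix a trial matrix
$P=P(\theta)$ with stationary row vector $\pi$, and we index time by $\mathbb{Z}$.

\paragraph{Step 1: substitutes for a state.}
Let $J$ be a set of $K^2$ consecutive times and let $t\in\mathbb{Z}$. Reduce $z^{t-\min J}$ modulo the
characteristic polynomial of the invertible linear map $G\mapsto PGP^{-1}$, and write the remainder
as $\sum_{s\in J}a_s(t)z^{s-\min J}$. By the Cayley--Hamilton theorem,
\begin{equation}\label{CH}
P^tGP^{-t}=\sum_{s\in J}a_s(t)P^sGP^{-s}\qquad\text{for all matrices }G.
\end{equation}
Put $N_k=(2^{k+1}-1)K^2$. For an interval of $N_k$ times, whose middle $K^2$ times form $J$, we define
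a statistic $f^k(t,x)$ of the observations in the interval. It is a substitute for $\ind\{X_t=x\}$,
and $t$ may lie outside the interval. Start with $f^0(t,x)=\sum_{s\in J}a_s(t)\ind\{Y_s=x\}$.

To define $f^{k+1}$, fix $s\in J$. For $p\le k$, let $\ell^p_x$ and $r^p_x$ be $f^p(s,x)$ computed on
the $N_p$ times just before $J$ and just after $J$, respectively. Write
$\nabla\ell^p=\ell^p-\ell^{p-1}$ and $\nabla r^p=r^p-r^{p-1}$, with $\ell^{-1}=r^{-1}=0$. Set
\begin{equation}\label{vote}
g_{s,x}=\ell^k_x+\ind\{Y_s=x\}r^k_x-\sum_{j\in S}\ind\{Y_s=j\}
\sum_{\substack{0\le p,q\le k\\ p+q\le k+1}}\nabla\ell^p_x\,\nabla r^q_j,
\qquad f^{k+1}(t,x)=\sum_{s\in J}a_s(t)g_{s,x}.
\end{equation}
Without the restriction $p+q\le k+1$, the inner sum would be $\ell^k_xr^k_j$. Formula (\ref{vote})
would then express the rule: if the center and the right agree, report their value, and otherwise
report the left.

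\paragraph{Step 2: the estimating function.}
Let $\ell$ be the column with entries $f^k(0,x)/\pi_x$, computed on the $N_k$ times just before $0$.
Let $r_t$ be the column with entries $f^k(t,x)$, computed on the $N_k$ times just after $m+1$. Define
\[
\psi_{tij}=(P^{-t}\ell)_i\,\ind\{Y_t=j\}\,(r_t)_j,\qquad 0\le t\le m+1,\quad i\ne j.
\]
Given matrices $U_0$ and $H$ with $H\one=0$, define $U_1,\ldots,U_{m+1}$ by
\begin{equation}\label{Urec}
PU_{t+1}=U_tP+H,
\end{equation}
and let $\Phi_P(U_0,H)$ be the array of off-diagonal entries of $U_0,\ldots,U_{m+1}$. The estimating
function $\Psi_P$ is the $H$-component of $\Phi_P^+\psi$, where $\Phi_P^+$ is the Moore--Penrose
inverse of the linear map $\Phi_P$.

\paragraph{Step 3: iteration.}
Put $N=2N_k+m+3$ and suppose $T\ge2N$; for smaller $T$, return any fixed point of $\Theta$. Let
$\widehat\mu$ be the empirical distribution of the overlapping blocks of $N$ observations, each
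indexed by $-N_k,\ldots,N_k+m+2$. Let $\widehat\Pi$ be the empirical transition matrix given by the
first two coordinates of $\widehat\mu$, with arbitrary probability vectors in empty rows. Let
$\proj(M)$ minimize $\|P(\theta)-M\|$ over $\Theta$. Set
\[
\theta^{(0)}=\proj(\widehat\Pi),\qquad
\theta^{(j+1)}=\proj\Big(P(\theta^{(j)})+\int\Psi_{P(\theta^{(j)})}\,d\widehat\mu\Big),\qquad
\widehat\theta_k=\theta^{(\lceil\log_2T\rceil)}.
\]

\paragraph{Step 4: a spectral refinement for type 2.}
Take $P=P(\widehat\theta_k)$, and let $r_0'$ be $r_0$ computed from observations one step later. Put
$\widehat M_0=\int\ell r_0^\top d\widehat\mu$ and $\widehat M_1=\int\ell(r_0')^\top d\widehat\mu$. Fix
$\delta_0>0$ such that $\chi(P(\cdot))$ is uniformly bi-Lipschitz on subsets of $\Theta$ of diameter
at most $2\delta_0$. Let $\widetilde\theta_k$ minimize
$\|\chi(P(\theta))-\chi(\widehat M_1\widehat M_0^{-1})\|$ over the points of $\Theta$ within
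$\delta_0$ of $\widehat\theta_k$. If $\widehat M_0$ is singular, put
$\widetilde\theta_k=\widehat\theta_k$.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3). There is a constant $C$ such that, for all $k,T\ge1$ and $\eps\le\exp(-C2^k)$,
\[
\sup_{\theta,\Gamma}\E_{\theta,\Gamma}\|\widehat\theta_k-\theta\|
\le \exp(C2^k)\big(T^{-1/2}+\eps^{k+1}\big).
\]
For a model of type 2, the same bound holds for $\widetilde\theta_k$ with $\eps^{2(k+1)}$ in place of
$\eps^{k+1}$.
\end{theorem}

\subsection{The Minimax Bias}

The next theorem shows that the bias cannot be removed completely, in any direction of the parameter
space. Let $\Gamma^\circ=(1-\frac\eps2)I+\frac{\eps}{2K}\one\one^\top\in\cG_\eps$.

\begin{theorem}\label{thm:mix}
Assume (A1)--(A3). There is a constant $C$ such that the following holds for all sufficiently small
$\eps>0$. Let $\theta,\theta'\in\Theta$ satisfy one of these conditions:
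\begin{itemize}
\item[(i)] $\|\theta'-\theta\|\le\eps^{2(2m-1)\lambda+C}$;
\item[(ii)] $m=1$, the model is of type 1, and $\theta'=\theta+\delta v$ with
$|\delta|\le\eps^{\lambda+C}$, where $(\theta,v,W)$ is a fixed triple as in the definition of type 1.
\end{itemize}
Then, for every $T$, the law of $(Y_1,\ldots,Y_T)$ under $\theta'$ and $\Gamma_t\equiv\Gamma^\circ$ is
exactly a mixture of its laws under $\theta$ and sequences $\Gamma\in\cG_\eps^T$.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:mix} give our main result.

\begin{theorem}\label{thm:bias}
Assume (A1)--(A3). There is a constant $C$ such that, for all sufficiently small $\eps>0$,
\[
\eps^{2(2m-1)\lambda+C}\le b(\eps)\le\eps^{\lambda-C}.
\]
If $m=1$ and the model is of type $\kappa\in\{1,2\}$, then
\[
\eps^{\kappa\log_2\log(1/\eps)+C}\le b(\eps)\le\eps^{\kappa\log_2\log(1/\eps)-C}.
\]
\end{theorem}

\begin{remark}
The obstruction is not only a failure of uniformity. The mixing laws on the compact space
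$\cG_\eps^{\mathbb{N}}$ that work in Theorem~\ref{thm:mix} for a given $T$ form a non-empty weakly
closed set, and these sets decrease in $T$. Hence one mixing law works for all $T$. By dominated
convergence, no estimator is consistent under every fixed pair $(\theta,\Gamma)$. Since $\cG_\eps$
increases with $\eps$, this holds for every $\eps>0$.
\end{remark}

\subsection{Estimation at the Parametric Rate}

A bias of order $\eps$ is compatible with $\sqrt T$-consistency only if $\eps=O(T^{-1/2})$.
Theorem~\ref{thm:upper} tolerates far more contamination, at a cost that is doubly exponential in
$k$. For positive transition probabilities this cost is unavoidable.

\begin{theorem}\label{thm:finite}
Assume (A1)--(A3) with $m=1$. Let $\kappa=1$ if the model is of type 1, and $\kappa=2$ otherwise. For
all $k,T\ge1$ and $0<\eps\le1/2$,
\[
R_T(\eps)\ge c\,\min\big\{\exp(c2^k)\,T^{-1/2},\ \exp(-C2^k)\,\eps^{\kappa(k+2)}\big\}.
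\]
\end{theorem}

\begin{corollary}\label{cor:root}
Assume (A1)--(A3), and let $0<\eps_T\le1/2$.
\begin{itemize}
\item[(i)] If $\eps_T=O(T^{-a})$ for some $a>0$, then $R_T(\eps_T)=O(T^{-1/2})$. If $m=1$, the
converse also holds.
\item[(ii)] If $m=1$ and the model is of type $\kappa\in\{1,2\}$, then for all sufficiently small
$a>0$,
\[
\exp\big(c\,2^{1/(2\kappa a)}\big)\le\liminf_{T\to\infty}\sqrt T R_T(T^{-a})
\le\limsup_{T\to\infty}\sqrt T R_T(T^{-a})\le\exp\big(C\,2^{1/(2\kappa a)}\big).
\]
\end{itemize}
\end{corollary}

\section{Examples}\label{sec:ex}

\subsection{Example 1: The Unrestricted Chain}

Let $\Theta$ be a compact set of positive invertible stochastic matrices with non-empty interior, so
that $d=K(K-1)$. Take $W=\one g$ with $g\ne0$ and $g\one=0$. Then $WP-PW=\one(gP-g)$ is a non-zero
tangent direction. The model is of type 1, and $b(\eps)=\eps^{\lambda+O(1)}$.

For comparison, the MDPDE equals the empirical transition matrix whenever that matrix lies in the
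model, whatever its tuning parameter. Under $\Gamma_t\equiv(1-\eps)I+\eps\one e_1^\top$, the limit of
this matrix has stationary law $(1-\eps)\pi+\eps e_1^\top$. So at interior points the MDPDE has a bias
of order $\eps$.

\subsection{Example 2: Staying or Redrawing}

Let $P=\beta I+(1-\beta)\one\pi$, with $0<\beta<1$ and $\pi$ positive. If $\pi$ is known and $\beta$
ranges over a compact interval, the trace $1+(K-1)\beta$ shows that the model is of type 2, so
$b(\eps)=\eps^{2\lambda+O(1)}$. If $\beta$ is known and $\pi$ is unknown, the directions in Example 1
show that the model is of type 1, so $b(\eps)=\eps^{\lambda+O(1)}$. Both exponents therefore occur
with two states.

\subsection{Example 3: A Random Walk with Structural Zeros}

Example 1 of \cite{Ghosh} is a walk with reflecting barriers. From an interior state it moves down,
stays, or moves up with probabilities $(1-\theta)^2$, $2\theta(1-\theta)$ and $\theta^2$. For
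$K\ge4$, expanding the determinant at the two barriers leaves a tridiagonal Toeplitz determinant, and
\[
\det P(\theta)=(K-3)\{\theta(1-\theta)\}^{K-2}.
\]
Thus (A1)--(A3) hold on every compact interval in $(0,1)$, and
$\eps^{C\lambda}\le b(\eps)\le\eps^{\lambda-C}$ for small $\eps$.

\section{Application to Hypothesis Testing}\label{sec:test}

Consider $H_0:\theta=\theta_0$, with $\Gamma$ unknown under both hypotheses.

\begin{corollary}\label{cor:test}
Assume (A1)--(A3), let $C$ be a sufficiently large constant, and let $\eps>0$ be sufficiently small.
\begin{itemize}
\item[(i)] There are tests of $H_0$ against $\|\theta-\theta_0\|\ge\eps^{\lambda-C}$ whose two error
probabilities tend to zero as $T\to\infty$, uniformly in $\theta$ and $\Gamma$. For a model of type 2,
the separation $\eps^{2\lambda-C}$ suffices.
\item[(ii)] If $(\theta_0,\theta')$ satisfies a condition of Theorem~\ref{thm:mix}, then for every $T$
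a test that has level $\alpha$ for all $\Gamma$ has power at most $\alpha$ at
$(\theta',\Gamma^\circ)$.
\end{itemize}
\end{corollary}

Part (ii) applies in particular to the Wald-type statistics of \cite{Ghosh}, however their critical
values are chosen.

\section{Concluding Remarks}

Under (A1)--(A3), giving up the time-invariance of the misclassification probabilities destroys
identification, but only by an amount smaller than every power of the error rate. Our results concern
small $\eps$ in a fixed model. The constants are not optimized, and we make no claim about the
numerical performance of the estimator. With structural zeros we have found the order of the exponent
but not its leading constant. Singular transition matrices remain open.

\begin{thebibliography}{99}\small
\bibitem{AMR} Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in
latent structure models with many observed variables. \textit{Ann Stat}, 37, 3099--3132.
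\bibitem{BLMT} Bakshi, A., Liu, A., Moitra, A. and Tang, E. (2024). High-temperature Gibbs states are
unentangled and efficiently preparable. \textit{Proc FOCS}.
\bibitem{BHHJ} Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient
estimation by minimising a density power divergence. \textit{Biometrika}, 85, 549--559.
\bibitem{BBT} Blackwell, D., Breiman, L. and Thomasian, A. J. (1960). The capacities of certain
channel classes under random coding. \textit{Ann Math Stat}, 31, 558--567.
\bibitem{BJW} Bonhomme, S., Jochmans, K. and Weidner, M. (2026). A Neyman-orthogonalization approach
to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\bibitem{BCJLPS} Braunstein, S. L., Caves, C. M., Jozsa, R., Linden, N., Popescu, S. and Schack, R.
(1999). Separability of very noisy mixed states and implications for NMR quantum computing.
\textit{Phys Rev Lett}, 83, 1054--1057.
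\bibitem{GCR} Gassiat, E., Cleynen, A. and Robin, S. (2016). Inference in finite state space non
parametric hidden Markov models and applications. \textit{Stat Comput}, 26, 61--71.
\bibitem{Ghosh} Ghosh, A. (2020). Robust parametric inference for finite Markov chains.
arXiv:2004.01249.
\bibitem{HJ} Higgins, A. and Jochmans, K. (2025). Learning Markov processes with latent variables.
\textit{Econometric Theory}, published online.
\bibitem{HM} Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with
contaminated and corrupted data. \textit{Econometrica}, 63, 281--302.
\bibitem{HKZ} Hsu, D., Kakade, S. M. and Zhang, T. (2012). A spectral algorithm for learning hidden
Markov models. \textit{J Comput Syst Sci}, 78, 1460--1480.
\bibitem{Huber} Huber, P. J. (1964). Robust estimation of a location parameter.
\textit{Ann Math Stat}, 35, 73--101.
\bibitem{LV} Lacour, C. and Vandekerkhove, P. (2026). Gold standard process Markovian poisoning: a
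semiparametric approach. arXiv:2601.07503.
\bibitem{Lecestre} Lecestre, A. (2023). Robust estimation for ergodic Markovian processes.
arXiv:2307.03666.
\bibitem{LD} Leskel\"a, L. and Dreveton, M. (2025). Robust estimation of a Markov chain transition
matrix from multiple sample paths. arXiv:2506.20325.
\bibitem{MSZ} Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and
limitations. \textit{Proc ICML}.
\bibitem{MY} Martin, R. D. and Yohai, V. J. (1986). Influence functionals for time series.
\textit{Ann Stat}, 14, 781--818.
\bibitem{Molinari} Molinari, F. (2008). Partial identification of probability distributions with
misclassified data. \textit{J Econometrics}, 144, 81--117.
\bibitem{Smolyak} Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of
certain classes of functions. \textit{Soviet Math Dokl}, 4, 240--243.
\bibitem{vN} von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms
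from unreliable components. \textit{Automata Studies}, Princeton University Press, 43--98.
\bibitem{WL} Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating
conditional scores. \textit{Biometrika}, 83, 1--13.
\end{thebibliography}

\appendix
\section{Proofs}

Let $\mathcal P$ consist of the stochastic matrices within a small fixed distance of $P(\Theta)$,
together with their time reversals. This set is compact. We choose the distance so that every
$P\in\mathcal P$ is invertible and $P^m$ is positive. The following standard facts hold uniformly on
$\mathcal P$, for some $\rho\in(0,1)$:
\begin{itemize}
\item the entries of $\pi$ and of $P^r$, $r\ge m$, are at least $c$, and $\|P^{-1}\|\le C$;
\item $\|hP^t\|\le C\rho^t\|h\|$ for every row vector $h$ with $h\one=0$;
\item $\pi_Q-\pi_P=\pi_Q(Q-P)(I-P+\one\pi_P)^{-1}$, and this inverse is bounded.
\end{itemize}
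For a matrix $\Delta$ and a function $F$ of a path, define
\[
(\Delta^{[t]}F)(\ldots,y_t,\ldots)=\sum_xF(\ldots,x,\ldots)\Delta(x,y_t).
\]
If $\mu_P$ is the law of a stationary path with matrix $P$, the law of the observations is
$\prod_t\Gamma_t^{[t]}\mu_P$.

\subsection{Proof of Theorem \ref{thm:upper}}

In this subsection, $B$ denotes a quantity $\exp(C2^k)$, with $C$ changing from line to line. For a
statistic $f$ of finitely many observations, put
\[
\langle f\rangle=\sum_yf(y)\prod_tP^t\diag\big(\Gamma_t(\cdot,y_t)\big)P^{-t}.
\]
The product runs in increasing order over an interval containing the times used by $f$. The choice of
interval does not matter, because $\sum_y\diag(\Gamma_t(\cdot,y))=I$. We have
$\E_{P,\Gamma}f=\pi\langle f\rangle\one$. Also $\langle fg\rangle=\langle f\rangle\langle g\rangle$
if the times used by $f$ precede those used by $g$. Finally, $\langle f\rangle$ is a polynomial in
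the matrices $\Delta_t=\Gamma_t-I$. We write $O_j$ for such a polynomial with no term of degree less
than $j$.

\begin{lemma}\label{lem:vote}
We have $\langle f^k(t,x)\rangle=P^tD_xP^{-t}+O_{k+1}$. If $t$ is within distance $K^2+m+2$ of the
interval used, then $|f^k(t,x)|\le B$.
\end{lemma}

\begin{proof}
We have $\langle\ind\{Y_s=x\}\rangle=P^sC_xP^{-s}$, where $C_x=\diag(\Gamma_s(\cdot,x))=D_x+O_1$. With
(\ref{CH}), this gives the first claim for $k=0$.

Suppose the claim holds up to $k$. Then $\langle\nabla\ell^p_x\rangle=O_p$ and
$\langle\nabla r^q_j\rangle=O_q$, so the terms omitted from the inner sum in (\ref{vote}) contribute
$O_{k+2}$. Write $P^{-s}\langle\ell^k_x\rangle P^s=D_x+E_x$ and
$P^{-s}\langle r^k_x\rangle P^s=D_x+E_x'$, with $E_x,E_x'=O_{k+1}$. Then
\[
P^{-s}\langle g_{s,x}\rangle P^s=(D_x+E_x)\Big(I-\sum_jC_j(D_j+E_j')\Big)+C_x(D_x+E_x')+O_{k+2}.
\]
Since the $C_j$ are diagonal, the terms free of $E$ and $E'$ sum to $D_x-C_xD_x+C_xD_x=D_x$ exactly.
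In the other terms we may replace $C_j$ by $D_j$ and drop the products of $E$ with $E'$, at a cost of
$O_{k+2}$. What remains is
\[
E_x\Big(I-\sum_jD_j\Big)-D_xE_x'+D_xE_x'=0.
\]
Now (\ref{CH}) gives the claim for $k+1$.

Let $\beta_k\ge1$ be the least bound on $|f^p(t,x)|$ for $p\le k$ and $t$ in the stated range. The
coefficients $a_s(t)$ are entries of powers of a companion matrix, so they are at most
$\exp(C(1+|t-\min J|))$ in absolute value. Hence
\[
\beta_{k+1}\le e^{C2^k}\max\{\beta_p\beta_q:\ p,q\le k,\ p+q\le k+1\}.
\]
For $k\ge2$, these pairs satisfy $2^p+2^q\le2^k+2\le\frac32\,2^k$. Choose $C'\ge2C$ so that
$\beta_k\le\exp(C'2^k)$ for $k\le2$. The same bound follows for all $k$ by induction.
\end{proof}

\begin{lemma}\label{lem:psi}
For $P,Q\in P(\Theta)$ and $\Gamma_t\in\cG_\eps$, we have $\|\Psi_P\|\le B$ and
\[
\big\|\E_{Q,\Gamma}\Psi_P-(Q-P)\big\|\le B\big(\eps^{k+1}+\eps\|Q-P\|+\|Q-P\|^2\big).
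\]
\end{lemma}

\begin{proof}
\emph{The kernel of $\Phi_P$.} Suppose $U_t=\diag(z_t)$ for $0\le t\le m+1$. By (\ref{Urec}),
\[
H_{xy}=P_{xy}\big(z_{t+1}(y)-z_t(x)\big),\qquad 0\le t\le m.
\]
Put $u_t=z_{t+1}-z_t$. Subtracting consecutive equations gives $u_{t+1}(y)=u_t(x)$ whenever
$P_{xy}>0$. By (A1), $u_m(y)=u_0(x)$ for all $x,y$, so $u_0=a\one$ for a scalar $a$. The condition
$H\one=0$ gives $Pz_0+a\one=z_0$. Multiplying by $\pi$ gives $a=0$. Then $z_0$ is constant and $H=0$.

So the kernel is $\{(aI,0):a\in\mathbb{R}\}$ for every $P$. The rank of $\Phi_P$ is constant, and
hence $\Phi_P^+$ is bounded on $\mathcal P$. Moreover, the $H$-component of
$\Phi_P^+\Phi_P(U_0,H)$ is $H$. Lemma~\ref{lem:vote} now gives $\|\Psi_P\|\le B$.

\emph{Correct matrix, contaminated data.} With $C_j=\diag(\Gamma_t(\cdot,j))$ and $i\ne j$,
Lemma~\ref{lem:vote} gives
\[
\E_{P,\Gamma}\psi_{tij}=(e_i^\top P^{-t})(P^tC_jP^{-t})(P^te_j)+O_{k+1}=O_{k+1}.
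\]
Expand the law of a block as $\sum_\sigma\prod_{t\in\sigma}\Delta_t^{[t]}\mu_P$, over the subsets
$\sigma$ of the block. The terms with $|\sigma|\le k$ contribute nothing to the expectation. Each
other term has $\ell_1$ norm at most $(2\eps)^{|\sigma|}$. As $N\le C2^k$, we get
$\|\E_{P,\Gamma}\Psi_P\|\le B\eps^{k+1}$.

\emph{Wrong matrix, clean data.} Put $H=Q-P$. On a block, $\mu_Q-\mu_P$ is the sum of a term linear in
$H$, of $\ell_1$ norm at most $B\|H\|$, and a remainder of norm at most $B\|H\|^2$. Let
$F_{ix}=\E_Q[\ell_i\ind\{X_0=x\}]$. The Markov property gives
\[
\E_Q\psi_{tij}=(P^{-t}FQ^t)_{ij}\ \E_Q[(r_t)_j\mid X_t=j].
\]
At $Q=P$, Lemma~\ref{lem:vote} shows that $F=I$ and that the last factor is $1$. Write
$P^{-t}FQ^t=I+U_t+O(B\|H\|^2)$, with $U_t$ linear in $H$. These $U_t$ satisfy (\ref{Urec}). Hence
$\E_Q\psi=\Phi_P(U_0,H)+O(B\|H\|^2)$, and so $\E_Q\Psi_P=H+O(B\|H\|^2)$.

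\emph{Combination.} We have $\E_P\Psi_P=0$ for clean data. Therefore
$\E_{Q,\Gamma}\Psi_P-\E_Q\Psi_P-\E_{P,\Gamma}\Psi_P$ is the integral of $\Psi_P$ against
$(\prod_t\Gamma_t^{[t]}-1)(\mu_Q-\mu_P)$. This signed measure has $\ell_1$ norm at most
$2N\eps\cdot B\|H\|$.
\end{proof}

We now prove the theorem. Let $Q$ be the true matrix and $Z=\|\widehat\mu-\E\widehat\mu\|_1$.
Indicators of two blocks separated by $t$ steps have covariance at most $C\rho^t$, for every $\Gamma$.
Summing over the $K^N$ block values gives $\E Z\le BT^{-1/2}$.

Put $\delta_j=\|P(\theta^{(j)})-Q\|$. Since $\|P(\proj M)-Q\|\le2\|M-Q\|$, Lemma~\ref{lem:psi} gives,
for every sample,
\[
\|P(\theta^{(0)})-Q\|\le B(\eps+Z),\qquad
\delta_{j+1}\le B\big(\eps^{k+1}+Z+\eps\delta_j+\delta_j^2\big).
\]
Fix this $B\ge8$ and let $\eps\le B^{-4}$. If $Z\le B^{-4}$, induction gives
\[
\delta_j\le2^{-j}B(\eps+Z)+2B(\eps^{k+1}+Z)\le6B^{-3},
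\]
because this bound keeps $B(\eps+\delta_j)\le1/2$. If $Z>B^{-4}$, then $\delta_j\le2\le2B^4Z$. By
(A2) and compactness, $P(\cdot)$ is bi-Lipschitz on $\Theta$. After enlarging $B$, we obtain in all
cases
\begin{equation}\label{path1}
\|\widehat\theta_k-\theta\|\le B\big(\eps^{k+1}+Z+T^{-1}\big).
\end{equation}
This proves the first claim. For $T<2N$ the claim is trivial.

For the second claim, fix $P$, and let a superscript $(t)$ denote a time shift by $t$. Define
\[
F_t(i,x)=\E_{Q,\Gamma}\big[\ell_i^{(t)}\ind\{X_t=x\}\big],\qquad
G_t(x,j)=\E_{Q,\Gamma}\big[(r_0^{(t)})_j\mid X_t=x\big].
\]
If $Q=P$, both matrices are $I+O_{k+1}$. The expansions in the proof of Lemma~\ref{lem:psi} therefore
show that both are within $\zeta=B(\eps^{k+1}+\|Q-P\|)$ of $I$. By the Markov property, the summands
of $\widehat M_0$ and $\widehat M_1$ have means $F_tG_t$ and $F_tQG_{t+1}$.

Let $\bar F,\bar G$ be the averages of $F_t,G_t$ over the blocks, and suppose $\zeta+BZ\le c$. The
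terms linear in $F_t-\bar F$ and $G_t-\bar G$ average to zero, apart from one boundary term. Thus
\[
\widehat M_0=\bar F\bar G+O(\zeta^2+BZ),\qquad
\widehat M_1=\bar FQ\bar G+O(\zeta^2+BZ+T^{-1}).
\]
These bounds hold for all $P$ simultaneously, so we may take $P=P(\widehat\theta_k)$. Since
$\chi(\bar FQ\bar F^{-1})=\chi(Q)$, and since the true $\theta$ lies in the search region of Step 4
when $c$ is small, we get $\|\widetilde\theta_k-\theta\|\le C(\zeta^2+BZ+T^{-1})$. If $\zeta+BZ>c$,
this inequality is trivial. With (\ref{path1}) and $Z\le2$, it gives
\begin{equation}\label{path2}
\|\widetilde\theta_k-\theta\|\le B\big(\eps^{2k+2}+Z+T^{-1}\big).
\end{equation}
Taking expectations completes the proof. \hfill$\square$

\subsection{Imitating a Change of the Chain by Few Errors}

Fix $P\in\mathcal P$ and put $\nu=2m-1$.

\paragraph{Words.}
A \emph{letter} is a map $\sM$ from $S$ to the $K\times K$ matrices, with norm
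$\max_y\|\sM(y)\|$. A \emph{word} $w=\sM_0P\sM_1P\cdots P\sM_r$ is the matrix-valued function of
$(y_0,\ldots,y_r)$ obtained by evaluating $\sM_t$ at $y_t$. We write $w[t\to\sN]$ for this word with
$\sM_t$ replaced by $\sN$. The \emph{clean} letter is $\sA(y)=D_y$, and $w_n$ is the word with $n$
clean letters. Thus $\pi w_n\one$ is the law of $n$ consecutive states. A letter is
\begin{itemize}
\item \emph{null} if $\sum_y\sM(y)=0$;
\item \emph{scalar} if every $\sM(y)$ is a multiple of $I$;
\item \emph{admissible} if every $\sM(y)$ is diagonal and $\sum_y\sM(y)$ is a multiple of $I$.
\end{itemize}
A word is admissible if its letters are admissible and have norm at most one.

We use two operations on words. The first is the telescoping identity
\begin{equation}\label{comm}
Gw=wP^{-r}GP^r+\sum_{t=0}^rw\big[t\to[P^{-t}GP^t,\sM_t]\big],
\end{equation}
where $G$ is a constant matrix and $[G,\sM]=G\sM-\sM G$. The commutator vanishes at a scalar letter
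and is null at a clean letter.

The second is \emph{splitting}. Every letter equals $\sum_x\ind\{y=x\}\sM(x)$, and a null letter also
equals $\sum_x(\ind\{y=x\}-1/K)\sM(x)$. Apply this to a run of at most $\nu$ consecutive letters.
Scalars commute with matrices and $P$ is invertible. So the word becomes a sum of at most $K^\nu$
words in which the run consists of scalar letters of norm at most one, null where the original letter
was null, with one constant matrix inserted at a place of our choice in the run. The norm of this
matrix is at most $C$ times the product of the norms of the original letters.

\paragraph{Operators.}
An \emph{elementary operator} has the form $a\prod_{t\in\sigma}\Delta_t^{[t]}$, with
$\Delta_t\one=0$ and $\|\Delta_t\|\le1$. Its \emph{support} is $\sigma$ and its \emph{size} is $|a|$.
Its \emph{cost} for weights $\omega\ge1$ is $|a|\prod_{t\in\sigma}\omega(t)$. An \emph{operator} is a
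finite sum of elementary operators, whose sizes and costs are added.

An admissible letter of norm at most one equals $(a+\Delta^{[t]})\sA$, with $\Delta\one=0$ and
$|a|+\|\Delta\|\le3K$. Here $a=0$ if the letter is null. Consider an admissible word whose non-clean
letters occupy a set $\sigma$. It is therefore the image of the clean word under an operator of size
at most $(3K)^{|\sigma|}$, with supports contained in $\sigma$. These supports are non-empty if the
word has a null letter.

\medskip
A \emph{link of length $r\ge m$} is a word $\sM_0P\cdots P\sM_r$ with the following properties. Each
letter is clean, or scalar of norm at most one. The first $m$ and the last $m$ letters are scalar.
The letters $\sM_0$ and $\sM_r$ are null.

\begin{lemma}[Halving]\label{lem:half}
Let $w$ be a link of length $r$ and let $G$ be a matrix. Each of $Gw$ and $wG$ is a linear combination
of admissible words with null end letters, each having at most $\nu\log_2r$ more non-clean letters
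than $w$. The absolute values of the coefficients sum to at most $e^{Cr}\|G\|$.
\end{lemma}

\begin{proof}
We use induction on $r$ and treat $Gw$. The argument for $wG$ is its transpose. Let $\Lambda_j$ be
diagonal with $i$-th entry $(GP^r)_{ij}/(P^r)_{ij}$. Then $\|\Lambda_j\|\le C\|G\|$ and
$G=\sum_j\Lambda_jP^rD_jP^{-r}$. By (\ref{comm}),
\[
Gw=\sum_j\Lambda_jwD_j+\sum_j\ \sum_{t:\,\sM_t=\sA}\Lambda_j\,
w\big[t\to[P^{r-t}D_jP^{t-r},\sA]\big].
\]
A null diagonal letter stays null and diagonal when multiplied by a diagonal matrix. So the first sum
has the required form. If $w$ has no clean letter, we are done.

In the second sum, $m\le t\le r-m$. Split the $\nu$ letters at distance less than $m$ from $t$,
inserting the constant matrix $G'$ at $t$. Then $\|G'\|\le e^{Cr}$. The parts of the resulting word on
$[0,t]$ and on $[t,r]$ are links that share the null scalar letter at $t$. Apply the induction
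hypothesis to $G'$ and the shorter of them, whose length is at most $r/2$. The rest of the word is
already admissible, and $\Lambda_j$ is absorbed by the null letter at $0$.

At most $\nu+\nu\log_2(r/2)=\nu\log_2r$ non-clean letters have been added. If $s(r)$ bounds the sum of
the absolute coefficients for $\|G\|=1$, then
\[
s(r)\le e^{C_0r}\big(1+\max_{r'\le r/2}s(r')\big)
\]
for a constant $C_0$, where an empty maximum is zero. This gives $s(r)\le e^{(2C_0+2)r}$.
\end{proof}

Let $h\one=0$. Since $P^{-t}\one hP^t=\one hP^t$, identity (\ref{comm}) gives
\begin{equation}\label{reset}
\one h\,w_n=\sum_{t=0}^{n-1}w_n\big[t\to[\one hP^t,\sA]\big]+w_n\one hP^{n-1}.
\end{equation}
The letter inserted at $t$ is null and has norm at most $C\rho^t\|h\|$.

Next, let $\sN$ be null with $\|\sN\|\le1$. Split the first $\min(m,n)$ letters of $w_n[0\to\sN]$. This
gives a bounded number of terms $Gw^\circ$, with $\|G\|\le C$. The first $\min(m,n)$ letters of
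$w^\circ$ are scalar, the first of them is null, and the remaining letters are clean. We can write
\[
G=\sum_iD_i(\gamma_iI+\one g_i),\qquad \gamma_i=(G\one)_i,\qquad g_i=e_i^\top G-\gamma_ie_i^\top,
\]
and $g_i\one=0$. By (\ref{comm}), $w_n[0\to\sN]$ is therefore a sum of a bounded number of expressions
\begin{equation}\label{star}
\gamma D_iw^\circ+\sum_{t=m}^{n-1}D_iw^\circ\big[t\to[\one gP^t,\sA]\big]+D_iw^\circ\one gP^{n-1},
\qquad |\gamma|+\|g\|\le C,\quad g\one=0.
\end{equation}
The first term is a multiple of an admissible word. In the $t$-th term, split the $m$ letters ending
at $t$, and apply Lemma~\ref{lem:half} on $[0,t]$. This proves:
\begin{quote}
$(\ast)$ The $t$-th term of (\ref{star}) is the image of $w_n$ under an operator of size at most
$e^{Ct}$. Its supports are non-empty subsets of $[0,t]$ with at most $2m+\nu\log_2t$ elements.
\end{quote}

\begin{lemma}\label{lem:exact}
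Let $L\ge2$ and $\omega(s)=e^L(1+s)^2$ for $s\ge0$. Put $\Xi=\exp(\nu L\log_2L+CL)$, with $C$
sufficiently large. For every $n$, the following hold.
\begin{itemize}
\item[(a)] For each null letter $\sN$, there is an operator $\cK$ of cost at most $\Xi\|\sN\|$ with
$\cK w_n\one=w_n[0\to\sN]\one$.
\item[(b)] For each row vector $h$ with $h\one=0$, there is an operator $\cK_h$ of cost at most
$\Xi\|h\|$ with $\cK_hw_n\one=\one h\,w_n\one$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q(s)$ be the supremum, over null letters of norm at most one, of the least cost in problem (a)
for the word on positions $s,\ldots,n-1$. Put $q(s)=0$ for $s\ge n$.

Apply (\ref{star}) to this word and multiply by $\one$ on the right. The last term vanishes. Fix an
integer $\tau\ge m$, and use $(\ast)$ for the terms with $t\le\tau$. A term with $t>\tau$ is obtained
from the clean word by an operator of bounded size on the first $m$ positions, together with a
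solution of problem (a) at position $s+t$. This is legitimate because (a) is an identity of column
vectors, so it survives multiplication on the left. Hence
\begin{equation}\label{costrec}
q(s)\le e^{C\tau}\omega(s+\tau)^{2m+\nu\log_2\tau}+C\omega(s+m)^m\sum_{t>\tau}\rho^tq(s+t).
\end{equation}
Put $z=\log\omega(s)=L+2\log(1+s)$ and $\tau=\lceil C_1z\rceil$. Choose the constant $C_1$ so large
that $\tau\ge m$ and $C\omega(s+m)^m\sum_{t>\tau}\rho^{t/2}\le1/2$. Since
$\omega(s+\tau)\le\omega(s)(1+\tau)^2$, the logarithm of the first term of (\ref{costrec}) is at most
\[
\nu z\log_2z+Cz\le\nu L\log_2L+C_2L+\tfrac s2\log(1/\rho).
\]
To see the last inequality, use $z=L+O(\log L)$ when $s\le L^2$, and $z\le C\sqrt s$ when $s>L^2$.
Downward induction on $s$ now gives
\[
q(s)\le2\exp(\nu L\log_2L+C_2L)\,\rho^{-s/2}.
\]
Taking $s=0$ proves (a). For (b), multiply (\ref{reset}) by $\one$ on the right. Its last term
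vanishes, and the others have total cost at most $C\|h\|\sum_t\rho^tq(t)$.
\end{proof}

The operators constructed so far are signed. The next lemma turns them into genuine
misclassification.

\begin{lemma}\label{lem:mix}
Let $\cK_1,\ldots,\cK_J$ be operators with non-empty supports. Suppose that $\cK_j$ has cost at most
one for weights $\omega_j$, which may be infinite outside its supports, and that
$\sum_j1/\omega_j(s)\le\eps/(4K)$ for every $s$. Then
\[
\prod_s(\Gamma^\circ)^{[s]}\,(1+\cK_J)\cdots(1+\cK_1)
\]
is a convex combination of operators $\prod_s\Gamma_s^{[s]}$ with all $\Gamma_s\in\cG_\eps$.
\end{lemma}

\begin{proof}
After rescaling, $\cK_j=\sum_ip_i\prod_{s\in\sigma_i}\Delta_{i,s}^{[s]}$, with $p_i\ge0$,
$\sum_ip_i\le1$ and $\|\Delta_{i,s}\|\le1/\omega_j(s)$. With probability $p_i$, draw signs
$(\xi_s)_{s\in\sigma_i}$ uniformly subject to $\prod_s\xi_s=1$, and form
$\prod_{s\in\sigma_i}(I+\xi_s\Delta_{i,s})^{[s]}$. With the remaining probability, take the identity.
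The product of the signs over a non-empty proper subset of $\sigma_i$ has mean zero. So this random
operator has mean $1+\cK_j$.

Do this independently for each $j$ and compose. The result has the form $\prod_sV_s^{[s]}$, where
$V_s\one=\one$ and $\|V_s-I\|\le e^{\eps/(4K)}-1\le\eps/(2K)$. The matrix $\Gamma_s=V_s\Gamma^\circ$
has unit row sums and differs from $\Gamma^\circ$ by at most $\eps/(2K)$ in each entry. Hence
$\Gamma_s\in\cG_\eps$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:mix} and \ref{thm:bias}}

Take $e^L=32K/\eps$, so that $\Xi\le\eps^{-\nu\lambda-C}$. For $0\le t<T$, use the weights
\[
\omega_t(s)=e^L\big(1+\mathrm{dist}(s,\{t,t+1\})\big)^2.
\]
Then $\sum_t1/\omega_t(s)\le4e^{-L}=\eps/(8K)$, so Lemma~\ref{lem:mix} allows each $\omega_t$ to be
used twice.

Suppose that $\mu'=(1+\cK)\mu$, where $\mu$ and $\mu'$ have total mass one. An elementary operator
with non-empty support produces mass zero. So the terms of $\cK$ with empty support cancel and may be
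deleted. We do this below without further comment.

\paragraph{Case (i).}
Let $P,Q\in\mathcal P$ have stationary laws $\pi,\pi'$, and put $H=Q-P$. For $1\le t\le T$, let
$\mu_t$ be the law of the chain that starts from $\pi'$, uses $Q$ until time $t$, and uses $P$
afterwards. Put $\mu_0=\mu_P$, and note that $\mu_T=\mu_Q$. By Lemma~\ref{lem:exact}(b),
$\mu_1=(1+\cK_{\pi'-\pi})\mu_0$, at cost at most $C\Xi\|H\|$.

For $1\le t<T$, let $w^*$ be the clean word of the time reversal of $Q$, in the variables
$y_t,\ldots,y_1$. Let $w$ be the clean word of $P$, in the variables $y_{t+1},\ldots,y_T$. Then
\[
\mu_t=(\pi'w^*\one)(e_{y_t}^\top Pw\one),\qquad
\mu_{t+1}-\mu_t=\sum_i\pi_i'\,(e_i^\top w^*\one)(e_i^\top Hw\one).
\]
The operator $\cK_{e_i^\top H}$, acting on the times after $t$, turns $\mu_t$ into
$(\pi'w^*\one)(e_i^\top Hw\one)$. The second factor no longer involves $y_t$. Let $\cK^*_h$ be the
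operator of Lemma~\ref{lem:exact}(b) for $w^*$. Then $1+\cK^*_{e_i^\top-\pi'}$ turns the first factor
into $e_i^\top w^*\one$. Therefore
\[
\mu_{t+1}=\Big(1+\sum_i\pi_i'\big(1+\cK^*_{e_i^\top-\pi'}\big)\cK_{e_i^\top H}\Big)\mu_t,
\]
and the sum has $\omega_t$-cost at most $C\Xi^2\|H\|$. For $P=P(\theta)$ and $Q=P(\theta')$ under
condition (i), all these costs are at most one. Lemma~\ref{lem:mix} gives the claim.

\paragraph{Case (ii).}
Let $P=P(\theta)$. The matrix $\partial_vP(\theta)$ has zero row sums, so $PW\one=W\one$, and
$W\one$ is constant. Subtracting a multiple of $I$ from $W$, we may assume $W\one=0$. Put
$V=I-\delta W$ and $P_1=V^{-1}PV$. For small $\delta$, the matrix $P_1$ is positive and stochastic,
lies in $\mathcal P$, has stationary law $\pi V$, and satisfies $\|P(\theta')-P_1\|\le C\delta^2$.

The law $\mu_{P_1}$ is obtained from $\pi w_T\one$ by replacing every $\sA$ with $V\sA V^{-1}$. Make
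these replacements one at a time, from left to right. Each adds a null letter $V\sA V^{-1}-\sA$, of
norm at most $C|\delta|$, which is followed only by clean letters. By Lemma~\ref{lem:exact}(a), the
replacement at time $t+1$ is effected by $1+\cK$, where $\cK$ has $\omega_t$-cost at most
$C\Xi|\delta|$. Then pass from $P_1$ to $P(\theta')$ as in case (i), at costs at most
$C\Xi^2\delta^2$. Since $\nu=1$, all costs are at most one under condition (ii).
Lemma~\ref{lem:mix} completes the proof of Theorem~\ref{thm:mix}. \hfill$\square$

\paragraph{Proof of Theorem \ref{thm:bias}.}
For a pair as in Theorem~\ref{thm:mix}, the triangle inequality gives
$R_T(\eps)\ge\|\theta-\theta'\|/2$ for every $T$. This yields all the lower bounds. For the upper
bounds, apply Theorem~\ref{thm:upper} with
\begin{equation}\label{kchoice}
k=\big\lfloor\log_2\big(C^{-1}\log(1/\eps)\big)\big\rfloor.
\end{equation}
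Then $\exp(C2^k)\le1/\eps$ and $k=\lambda-O(1)$. Let $T\to\infty$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:finite}}

Fix an interior point $\theta$ and a unit vector $v$, chosen as in the definition of type 1 if
$\kappa=1$. Put $P=P(\theta)$, $H=\partial_vP(\theta)$, $\mu=\mu_P$ and $n=2^k$. Let
$u_t=H_{y_ty_{t+1}}/P_{y_ty_{t+1}}$ be the score of one transition.

\paragraph{Imitating the score.}
As $m=1$, we may use $(\ast)$ for every term in the sum in (\ref{star}). For a null letter $\sN$ of
bounded norm, this writes $w_n[0\to\sN]$ as $\cK w_n$ plus a remainder. Combining it with
(\ref{reset}) does the same for $\one h\,w_n$, when $h$ is bounded and $h\one=0$. In both cases $\cK$
has size at most $e^{Cn}$ and non-empty supports with at most $k+2$ elements. The remainder is a sum
of at most $Cn$ terms. Each is a word with at most one non-clean letter, of bounded norm, followed by
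a matrix of norm at most $C\rho^n$.

The map $M\mapsto\diag(\pi)^{-1}M^\top\diag(\pi)$ reverses products, fixes diagonal matrices, and
exchanges $P$ with its time reversal. It therefore gives the mirror statement for $w_n\,a\pi$, where
$a$ is a bounded column with $\pi a=0$.

All entries of $P$ are at least $c$. Suppose that we alter a bounded number of interior letters or
factors $P$ in $\mu=\pi w_T\one$. The ratio of the result to $\mu$ then depends only on the altered
times and their neighbors. It is at most $C$ times the product of the norms of the new letters and
factors.

For $\kappa=2$, use the identity
\[
w_nHw_n=\sum_i\big[w_n\big(\pi_iI+(e_i-\pi_i\one)\pi\big)\big]\,P\,\big[\one e_i^\top Hw_n\big],
\]
and approximate each bracket as above. This gives an operator $\cK_t$, acting within distance $n$ of
$t$, with
\[
\cK_t\mu/\mu=u_t-z_t.
\]
For $\kappa=1$, approximate instead the insertion of the null letter $[\sA,W]$ at time $t$. This gives
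\[
\cK_t\mu/\mu=\frac{(WP)_{y_ty_{t+1}}}{P_{y_ty_{t+1}}}-\frac{(PW)_{y_{t-1}y_t}}{P_{y_{t-1}y_t}}-z_t.
\]
Over consecutive times, the two fractions sum to $\sum u_t+O(1)$.

In both cases $\cK_t$ has size at most $e^{Cn}$ and non-empty supports with at most $\kappa(k+2)$
elements. The function $z_t$ depends only on times within $n+1$ of $t$, and $|z_t|\le Ce^{-c_0n}$ for
a constant $c_0>0$. It has mean zero under $\mu$, because both $\cK_t\mu$ and the perturbation being
imitated have mass zero.

\paragraph{The two hypotheses.}
Put $M=\lceil e^{c_0n}\rceil$. Enlarge $T$ by less than $M$ so that the path consists of blocks of $M$
transitions, with adjacent blocks sharing an endpoint. This can only decrease $R_T$, and there are at
most $1+T/M$ blocks. Let $\cK^{(j)}$ be the sum of those $\cK_t$ for which $[t-n,t+n]$ lies strictly
inside block $j$. Put $F_j=\cK^{(j)}\mu/\mu$, and let $S_j$ be the sum of the scores in block $j$.

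The function $F_j$ depends only on block $j$, has conditional mean zero given the left endpoint, and
satisfies $S_j-F_j=\sum_tz_t+O(n)$. In particular $|F_j|\le CM$. By geometric mixing,
\[
\E_\mu(S_j-F_j)^2\le CMne^{-2c_0n}+Cn^2\le Cn^2.
\]
Since $\pi_x\ge c$, the same bound holds conditionally on the left endpoint.

Let $0<\delta\le e^{-Cn}\eps^{\kappa(k+2)}$, with $C$ large, and put $\theta'=\theta+\delta v\in\Theta$.
Then
\[
\mu^\dagger=\prod_j(1+\delta\cK^{(j)})\,\mu=\mu\prod_j(1+\delta F_j)
\]
is a probability law. For the weight equal to $4K/\eps$ strictly inside block $j$ and infinite
elsewhere, $\delta\cK^{(j)}$ has cost at most one. By Lemma~\ref{lem:mix}, passing $\mu^\dagger$
through $\Gamma^\circ$ gives a mixture of laws of the observations under $\theta$.

Given the left endpoint, the likelihood ratio of $\theta'$ to $\theta$ on block $j$ is
$1+\delta S_j+O(M^2\delta^2)$, and it is at least $1/2$. We also have $M^2\delta\le1$. Use the chain
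rule, and bound the Kullback--Leibler divergence of each block by its chi-square divergence. The
initial state contributes $O(\delta^2)$. We obtain
\[
\mathrm{KL}\big(\mu^\dagger\,\|\,\mu_{P(\theta')}\big)\le C\delta^2n^2(1+T/M).
\]
This is at most $1/8$ if also $\delta\le c\,e^{c_0n/4}T^{-1/2}$. By Pinsker's inequality, the two laws
are then within $1/4$ in total variation, and they remain so after passing through $\Gamma^\circ$. For
any estimator, the risks under the two hypotheses therefore sum to at least $3\delta/4$. Taking the
largest permitted $\delta$ proves the theorem. \hfill$\square$

\subsection{Proofs of the Corollaries}

\paragraph{Corollary \ref{cor:root}.}
If $\eps_T=O(T^{-a})$, apply Theorem~\ref{thm:upper} with a fixed $k\ge1/(2a)$. If this holds for no
$a>0$, then $\log(1/\eps_T)=o(\log T)$ along a subsequence. For $m=1$, Theorem~\ref{thm:finite} gives
$\liminf\sqrt TR_T(\eps_T)\ge c\exp(c2^k)$ along that subsequence, for every $k$. This proves (i). For
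(ii), take $k=\lceil1/(2\kappa a)\rceil$ in Theorem~\ref{thm:upper} and
$k=\lceil1/(2\kappa a)\rceil-3$ in Theorem~\ref{thm:finite}. \hfill$\square$

\paragraph{Corollary \ref{cor:test}.}
Choose $k$ as in (\ref{kchoice}). Reject when $\widehat\theta_k$, or $\widetilde\theta_k$ for type 2,
is farther from $\theta_0$ than half the separation. Part (i) follows from (\ref{path1}) and
(\ref{path2}), because $\E Z\to0$ uniformly. Part (ii) follows by averaging the level constraint over
the mixture in Theorem~\ref{thm:mix}. \hfill$\square$

\end{document}
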